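# How Many Features Can Partial Model Aggregation Share? A Sharp Dimension Law for Deep Feature Extractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning with partial model aggregation (PMA) trains one feature extractor under many personal predictors. The extractor is expected to pool the features that all devices need. We prove that depth can prevent this pooling. Suppose that the extractor ends with $n\ge2$ linear layers trained with weight decay. Its lower layers, the losses and the number of devices are arbitrary. At every local minimum, its effective dimension is less than $2(\nu+1)n/(n-1)$, where $\nu$ bounds the degrees of freedom of a *single* device. This is tight up to an additive constant. If each device holds two classes with collapsed features, the rank of the extractor is at most five, however many classes the system contains. We determine the exact maximum rank for every extractor depth and predictor depth. We then give a Gaussian model in which sharing exactly one layer yields accuracy tending to one, while every other choice yields chance accuracy. Weaker bounds are proved for ReLU layers.

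## I. Introduction

In federated learning (FL), different devices often hold different classes, so one global classifier may serve them poorly. Partial model aggregation averages the lower layers of the network and leaves the upper layers on the devices [1]–[3]. Chen, Yi, Nallanathan and Li [1] developed this design for wireless networks. In their experiments each device holds at most two classes, and accuracy peaks at an intermediate number of shared layers. Their analysis concerns how fast the loss decreases. It leaves open what the extractor has learned when training ends, and how this depends on the number of shared layers.

### A. Related Works

On the optimization side, rates of convergence to stationary points are known for partially personalized models [4], [5]. The choice of split is raised as an open question in [6]. Guarantees on the learned features mostly concern one shared linear layer. In that case the true subspace can be recovered [3], and weight decay leads to a convex problem [7]. Experiments indicate that training the predictors can harm a deep extractor [8].

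On the geometric side, centralized classifiers exhibit neural collapse: each of the $C$ classes shrinks to a point, and these points form a simplex of dimension $C-1$ [9], [10]. The effect of label co-occurrence is studied in [11]. Depth and weight decay favour low rank, because linear layers induce a Schatten quasi-norm [12]. This creates local minima of several ranks [13], and it can make the simplex suboptimal [14], [15]. Existing rank bounds depend on the total number of classes [16], the total number of constraints [17], [18], or the norm of a smaller network that fits all the data [19].

### B. Motivations and Contributions

All three quantities can grow as devices join. To our knowledge, no bound independent of the device population was known. Our contributions are as follows.

- We show that the effective dimension of a deep extractor is governed by one device, and that its spectrum decays exponentially beyond that scale (Theorem 1). This holds at every local minimum, for arbitrary data.
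- For two-class devices with collapsed features, we find the largest possible rank exactly. It equals 5, 3, 2 or 1, according to the depths of the extractor and the predictor (Theorem 2).
- We prove that this limit can decide whether learning succeeds, in a model where the best number of shared layers is exactly one (Theorem 3).
- We prove bounds independent of the device population for ReLU layers (Theorem 4).

The balancedness of linear layers is standard [12], [13]. Using the negative curvature of a concave penalty at a local minimum follows [18], and the comparison in Theorem 4(b) is in the spirit of [19]. The new ingredient is that every personal predictor can undo a common deformation of the features on its own data. The second-order cost of doing so depends only on the dimension of those data.

### C. Organization and Notations

Section II gives the model, and Section III states the dimension law. Section IV treats the choice of shared layers, and Section V concludes. Proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $M^+$ for the pseudoinverse.

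## II. System Model

### A. Federated Learning with Partial Model Aggregation

Device $k\in\{1,\dots,K\}$ holds samples $(x_{k,i},y_{k,i})$, $1\le i\le D_k$. The shared extractor computes
$$z=\Phi\,\phi(x),\qquad \Phi=W_nW_{n-1}\cdots W_1 .$$
The trunk $\phi$ is any network. It may be trained, with its own penalty, but our arguments hold it fixed.

The predictor of device $k$ maps $z$ to an output $\hat y$. It has $m\ge1$ affine layers with weights $V_{k,1},\dots,V_{k,m}$ and unpenalized biases. Consecutive layers are joined by a ReLU or by the identity. The global objective is
$$F=\sum_{k=1}^Kp_k\Big[\frac1{D_k}\sum_{i=1}^{D_k}f_{k,i}(\hat y_{k,i})+\frac{\lambda_v}2\sum_{j=1}^m\|V_{k,j}\|^2\Big]+\frac{\lambda_u}2\sum_{l=1}^n\|W_l\|^2, \tag{1}$$
where $p_k,\lambda_u,\lambda_v>0$. With $p_k\propto D_k$, this is the objective of [1] with weight decay added. Other weights can represent unequal scheduling frequencies.

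The losses $f_{k,i}$ are arbitrary and may be infinite. The *margin loss* is $0$ if $y\hat y\ge1$ and $+\infty$ otherwise. It turns (1) into the maximum-margin problem. Throughout,
$$\alpha=1/n,\qquad \beta=1/m .$$

### B. Local Dimension

The *local dimension* of device $k$ is
$$\nu_k=\dim\operatorname{span}\{z_{k,i}-z_{k,j}\}_{i,j}.$$
Always $\nu_k\le D_k-1$. If the device holds $q$ classes and each has collapsed to one feature vector, then $\nu_k\le q-1$.

For smooth losses there is a finer measure, which needs no exact collapse. View the loss of sample $i$ as a function of the pre-activation of the first personal layer. Suppose that it is $C^2$ near the current value, with Hessian at most $c_{k,i}I$ at that value, where $c_{k,i}>0$. Let $\bar z_k$ be the $c$-weighted mean feature of the device, and set
$$H_k=\frac1{D_k}\sum_ic_{k,i}(z_{k,i}-\bar z_k)(z_{k,i}-\bar z_k)^\top,\qquad \tilde\nu_k=\operatorname{Tr}\big[H_k(H_k+\lambda_vI)^{-1}\big].$$
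This is the usual number of degrees of freedom of a ridge estimator, and $\tilde\nu_k\le\nu_k$.

Suppose the device has $q$ classes with $c$-weighted means $\bar z_{k,y}$. Splitting the trace between the span of their differences and its complement gives
$$\tilde\nu_k\le q-1+\frac1{\lambda_vD_k}\sum_ic_{k,i}\|z_{k,i}-\bar z_{k,y_{k,i}}\|^2 .$$

### C. Problem Formulation

Call a point with finite $F$ *stable* if one of the following holds:

- it is a local minimizer;
- $F$ is $C^2$ near it, and $\nabla F=0$ and $\nabla^2F\succeq0$ at the point.

We include the second case because gradient methods generically avoid strict saddles [20]. The problem is to determine how many dimensions $\Phi$ can retain at a stable point.

## III. Problem Transformation and Dimension Analysis

In this section $n\ge2$ and $r=\operatorname{rank}\Phi\ge1$.

### A. Problem Transformation

We first remove the losses from the problem. Let $P_k$ be the projector onto $\operatorname{span}\{z_{k,i}-z_{k,j}\}$, and define
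$$V_k=V_{k,1},\qquad M_k=\frac{p_k\lambda_v}{\lambda_u}V_k^\top V_k,\qquad \mu_k=\operatorname{Tr}M_k .$$
The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *At a stable point, $V_k=V_kP_k$ and*
$$W_l=O_lS^{1/2}O_{l-1}^\top,\qquad S=\operatorname{diag}(s_1,\dots,s_r),\quad s_1\ge\dots\ge s_r>0,$$
*where each $O_l$ has $r$ orthonormal columns. Identify the range of $\Phi$ with $\mathbb R^r$ through $O_n$.*

*There is an analytic family of parameters, indexed by symmetric $r\times r$ matrices $A$ near $0$, which equals the given point at $A=0$. All training outputs are constant on this family, and $F=\mathrm{const}+\frac{\lambda_u}2\mathcal E(A)$, where*
$$\mathcal E(A)=n\operatorname{Tr}\big[(S^{n/2}(I+A)S^{n/2})^{\alpha}\big]+m\sum_{k:\mu_k>0}\mu_k\psi_k(A)^\beta, \tag{2}$$
$$\psi_k(A)=\mu_k^{-1}\operatorname{Tr}\big[M_k(P_k(I+A)P_k)^+\big].$$

The first term of (2) is concave. Its curvature is described by
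$$g_n(\rho)=1-\frac1{1+\rho^{-1}+\dots+\rho^{-(n-1)}},\qquad \kappa_{ij}=\kappa_{ji}=s_j\,g_n(s_j/s_i)\quad(i\le j).$$
On $(0,1]$, the function $g_n(\rho)$ strictly decreases in $\rho$, increases in $n$, and satisfies $1-\alpha\le g_n<1$.

**Lemma 2.** *At a stable point, $\sum_kM_k=S$. For every symmetric $A$,*
$$\sum_{i,j}\kappa_{ij}A_{ij}^2\le2\sum_k\operatorname{Tr}(M_kAN_kA), \tag{3}$$
*with $N_k=P_k$. Under the smoothness condition of Section II-B, (3) also holds with $N_k=H_k(H_k+\lambda_vI)^{-1}$.*

*If all $\nu_k\le1$, then $M_k=\mu_ka_ka_k^\top$ for unit vectors $a_k$, and*
$$\sum_{i,j}\kappa_{ij}A_{ij}^2\le(1+\beta)\sum_k\mu_k(a_k^\top Aa_k)^2 . \tag{4}$$

### B. Dimension of the Feature Extractor

By Lemma 1, the $s_i$ are the nonzero squared singular values of every $W_l$. Define the effective dimension
$$r_{\rm eff}=\frac{\sum_i(2i-1)s_i}{\sum_is_i}.$$
It equals $r$ when the spectrum is flat, and it is at least the stable rank $\|W_l\|^2/\|W_l\|_{\rm op}^2$. Appendix C proves the following theorem.

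**Theorem 1.** *Consider a stable point. Let $\nu=\max_k\nu_k$, or let $\nu=\max_k\tilde\nu_k$ in the smooth case. Put $\Delta=(\nu+1)n/(n-1)$. Then*
$$r_{\rm eff}\le2\Delta-1,\qquad \sum_{i>j}s_i\le e^{1-j/\Delta}\sum_is_i\quad\text{for all integers }j\ge0 .$$
*Conversely, let $\nu\ge1$ and $r$ be integers with $\max\{\nu,2\}\le r<2\Delta-2$. Some system with $m=1$ and all $\nu_k=\nu$ has a local minimizer with $r_{\rm eff}=r$.*

The upper bound is therefore attained to within 2. For a given $\nu$, it does not depend on the widths, the number of devices, the diversity of their tasks, or the weights $p_k$.

For two-class devices with collapsed features, we can bound the rank itself. Define $r^*(n,m)$ by Table I.

**Table I. The maximum rank $r^*(n,m)$.**

| | $m=1$ | $m=2$ | $m=3$ | $m=4,5$ | $m\ge6$ |
|---|---|---|---|---|---|
| $n=2$ | 5 | 3 | 3 | 2 | 2 |
| $n=3$ | 3 | 2 | 2 | 2 | 1 |
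| $n=4,5$ | 3 | 2 | 2 | 1 | 1 |
| $n\ge6$ | 3 | 2 | 1 | 1 | 1 |

In particular, $r^*=1$ exactly when $1/n+1/m\le1/2$. Appendix D proves the following theorem.

**Theorem 2.** *At every local minimizer of (1) with finite $F$ and all $\nu_k\le1$,*
$$\operatorname{rank}\Phi\le r^*(n,m)\le5 .$$
*At every stable point with all $\nu_k\le1$, the rank is at most $r^*(n,m)+1$.*

*For every $n\ge2$ and $m\ge1$, some system of two-sample devices with the hinge loss has a local minimizer of rank $r^*(n,m)$.*

*Remark 1.* Suppose that every device holds two classes and that there are $C\ge7$ classes in total. The two defining properties of neural collapse are then incompatible. If the classes collapse at a local minimum, their means cannot form a simplex.

*Remark 2.* Both personalization and depth are needed. A common predictor corresponds to one device holding all the data, and rank $C-1$ can then be optimal [10]. With one shared layer, the rank is unbounded, as Appendix E shows.

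## IV. Selection of the Shared Layers

### A. Accuracy versus the Number of Shared Layers

Let $\Pi$ project onto an unknown $R$-dimensional subspace of $\mathbb R^d$. Set $d=R^2$ and $\varrho=R^{-1/4}$. Each device independently draws $\xi_k\sim\mathcal N(0,\varrho\Pi)$. Its samples of class $y\in\{\pm1\}$ have law $\mathcal N(y\xi_k,I_d)$. It trains on one sample per class and is tested on fresh samples with balanced labels.

The network has $L\ge3$ linear layers, with hidden widths at least $d$ and no trunk. The first $n$ layers are shared. We use the margin loss, $p_k=1/K$ and $\lambda_u=\lambda_v$. Appendix E proves the following theorem.

**Theorem 3.** *Let $K\to\infty$ and then $R\to\infty$. The test accuracy, averaged over devices, has the following limits in probability.*

1. *For $n=0$, it tends to $1/2$ at the global minimizers.*
2. *For $n=1$, it tends to $1$ at the global minimizers.*
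3. *For $2\le n<L$, it tends to $1/2$ uniformly over all feasible local minimizers.*
4. *For $n=L$, it tends to $1/2$ uniformly over all common affine classifiers.*

*Remark 3.* Every choice $n<L$ can express the same classifiers, so the failure for $2\le n<L$ is caused by the penalty. Penalizing $\|W_n\cdots W_1\|^2$ in place of $\sum_l\|W_l\|^2$ gives the one-layer problem, and restores conclusion 2.

### B. Shared ReLU Layers

Now give $W_1,\dots,W_{n-1}$ unpenalized biases, and follow each of them by a ReLU. Assume that $n\ge2$, that all shared widths are at least 4, and that $\phi$ takes two values on the data of each device.

Let $h_k$ be the difference between the two corresponding activation vectors of layer $n-1$, and let $\zeta_k=W_nh_k$. Appendix F proves the following theorem.

**Theorem 4.** *(a) At a local minimizer with finite $F$, let $w_j\ne0$ be a column of $W_n$. For devices with $\mu_k>0$, put $\omega_k=\mu_kh_{k,j}^2/\|\zeta_k\|^2$. Then*
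$$\sum_k\omega_k\cos^2\angle(w_j,\zeta_k)\ge\frac1{2(1+\beta)}\sum_k\omega_k .$$
*(b) At a global minimizer with finite $F$ and some $V_k\ne0$,*
$$\Big(\prod_{l=2}^n\frac{\|W_l\|^2}{\|W_l\|_{\rm op}^2}\Big)^{1/(n-1)}\le\min\{8,\,3^{n/(n-1)}\}.$$

By (a), the devices served by one neuron have, on weighted average, strongly aligned decision directions. By (b), the geometric mean of the stable ranks stays bounded as classes and devices are added.

## V. Conclusion

Under personal predictors and weight decay, an extractor ending in two or more linear layers keeps only a constant multiple of the dimensions that one device can resolve. For two-class devices with collapsed features, it keeps at most five. Adding or reweighting devices does not lift this limit, and sharing one layer too many can reduce accuracy to chance.

The sharp results require the top shared layers to be linear. For ReLU layers we proved only Theorem 4. All results describe stable points, and do not assert that a given training schedule converges to one.

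## Appendix A: Proof of Lemma 1

Along any analytic curve through a stable point on which $F$ is $C^2$, we have $F'(0)=0$ and $F''(0)\ge0$. The following three curves preserve all training outputs, once the biases are adjusted.

1. Replace $(W_l,W_{l+1})$ by $((I+\epsilon E)W_l,\ W_{l+1}(I+\epsilon E)^{-1})$. Since $E$ is arbitrary, $W_lW_l^\top=W_{l+1}^\top W_{l+1}$. A compact singular value decomposition of $W_1$ then gives the stated form of every $W_l$, by induction.
2. Replace $V_k$ by $V_k-\epsilon V_k(I-P_k)$. The vector $V_k(I-P_k)z_{k,i}$ does not depend on $i$, so the bias can compensate. Hence $V_k(I-P_k)=0$.
3. Multiply two consecutive personal layers by $e^\epsilon$ and $e^{-\epsilon}$. This gives $\|V_{k,1}\|=\dots=\|V_{k,m}\|$.

Put $X_A=S^{n/2}(I+A)S^{n/2}$. The matrix $Q_A=(I+A)^{1/2}S^{n/2}X_A^{-1/2}$ is orthogonal, and $Q_0=I$. Define
$$W_l(A)=O_lX_A^{\alpha/2}O_{l-1}^\top\quad(l<n),\qquad W_n(A)=O_nQ_AX_A^{\alpha/2}O_{n-1}^\top .$$
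Every feature $z$ becomes $(I+A)^{1/2}z$, and $\sum_l\|W_l(A)\|^2=n\operatorname{Tr}X_A^\alpha$.

Devices with $\mu_k=0$ need no change. For the others, set
$$V_k(A)=V_k\,(P_k(I+A)P_k)^+(I+A)^{1/2}.$$
For $z$ in the range of $P_k$, we have $V_k(A)(I+A)^{1/2}z=V_kz$. A change of bias therefore restores every first-layer pre-activation. Moreover, $\|V_k(A)\|^2=\psi_k(A)\|V_k\|^2$.

Finally, multiply the first personal layer by $\psi_k^{(\beta-1)/2}$ and each other personal layer by $\psi_k^{\beta/2}$, rescaling the biases accordingly. These factors have product one, so the outputs are unchanged. Each layer now has squared norm $\psi_k^\beta\|V_k\|^2$. This gives (2). ∎

## Appendix B: Proof of Lemma 2

We use the standard formula [21, Ch. V]
$$\frac{d^2}{d\epsilon^2}\operatorname{Tr}h(\operatorname{diag}(x)+\epsilon E)\Big|_{0}=\sum_{i,j}\frac{h'(x_i)-h'(x_j)}{x_i-x_j}E_{ij}^2,$$
where $E$ is symmetric and the quotient is $h''(x_i)$ when $x_i=x_j$. Apply it with $h(x)=nx^\alpha$, $x_i=s_i^n$ and $E_{ij}=\sqrt{x_ix_j}A_{ij}$. The coefficient of $A_{ij}^2$ is $-\kappa_{ij}$.

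For a projector $P$,
$$(P(I+\epsilon A)P)^+=P-\epsilon PAP+\epsilon^2PAPAP+O(\epsilon^3).$$
The derivatives of $\mathcal E(\epsilon A)$ at $0$ are therefore
$$\mathcal E'=\operatorname{Tr}\Big[\Big(S-\sum_kM_k\Big)A\Big],$$
$$\mathcal E''=-\sum_{i,j}\kappa_{ij}A_{ij}^2+\sum_{k:\mu_k>0}\Big[2\operatorname{Tr}(M_kAP_kA)-\frac{1-\beta}{\mu_k}(\operatorname{Tr}M_kA)^2\Big]. \tag{5}$$
Stability gives $\sum_kM_k=S$, and (3) with $N_k=P_k$. If $P_k=a_ka_k^\top$, the bracket in (5) equals $(1+\beta)\mu_k(a_k^\top Aa_k)^2$. This gives (4).

For the smooth case, use the shared layers $W_l(\epsilon A)$ and drop the index $k$. Let $N=H(H+\lambda_vI)^{-1}$. Change only the first personal layer, to
$$V(\epsilon)=V(I-\epsilon AN)(I+\epsilon A)^{1/2}.$$
Choose its bias so that the pre-activation of the mean feature stays fixed. The pre-activation of sample $i$ then changes by
$$\big[\epsilon VA(I-N)-\epsilon^2VANA\big](z_i-\bar z).$$

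Let $G_i$ be the gradient of the loss with respect to this pre-activation. Stationarity in $V$ and in the bias gives $D^{-1}\sum_iG_i(z_i-\bar z)^\top=-\lambda_vV$. Write $\langle B\rangle=\operatorname{Tr}(VBV^\top)$. Up to $o(\epsilon^2)$, the empirical loss changes by at most
$$-\epsilon\lambda_v\langle A(I-N)\rangle+\epsilon^2\lambda_v\langle ANA\rangle+\tfrac{\epsilon^2}2\langle A(I-N)H(I-N)A\rangle,$$
and the penalty changes by
$$\tfrac{\lambda_v}2\big[\epsilon\langle A-2AN\rangle+\epsilon^2\langle AN^2A-2ANA\rangle\big].$$
Since $(I-N)H(I-N)+\lambda_vN^2=\lambda_vN$, these expressions sum to
$$\tfrac{\lambda_v}2\big[-\epsilon\langle A\rangle+\epsilon^2\langle ANA\rangle\big].$$
Sum over devices with weights $p_k$, and add the shared penalty. Then $F''(0)\ge0$ gives (3). ∎

## Appendix C: Proof of Theorem 1

**Upper bound.** Fix $j\ge0$, and let $J$ project onto the coordinates $i>j$. Let $A=JAJ$ be a random symmetric matrix with independent centred Gaussian entries. Inside the block, their variance is 1 above the diagonal and 2 on it.

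Since $0\preceq N_k\preceq I$ and $\operatorname{Tr}N_k\le\nu$,
$$\mathbb E[AN_kA]=\operatorname{Tr}(JN_k)J+JN_kJ\preceq(\nu+1)J .$$
Because $\sum_kM_k=S$, the right side of (3) has mean at most $2(\nu+1)\sum_{i>j}s_i$. Because $\kappa_{il}\ge(1-\alpha)\min\{s_i,s_l\}$, its left side has mean at least $2(1-\alpha)\sum_{i>j}(i-j)s_i$.

Put $\tau_j=\sum_{i>j}s_i$ and $U_j=\sum_{l\ge j}\tau_l=\sum_{i>j}(i-j)s_i$. We have shown that
$$U_j\le\Delta\tau_j .$$
The case $j=0$ gives $r_{\rm eff}\le2\Delta-1$.

Next, $U_{j+1}=U_j-\tau_j\le(1-1/\Delta)U_j$, so $U_j\le\Delta\tau_0e^{-j/\Delta}$. Let $h=\lceil\Delta\rceil$. For $j\ge h-1$,
$$h\tau_j\le U_{j-h+1}\le\Delta\tau_0e^{1-j/\Delta}.$$
This proves the tail bound for these $j$. For smaller $j$ it is trivial.

**Converse.** Take inputs in $\mathbb R^r$, no trunk, the margin loss, and $\lambda_v/\lambda_u=r/\nu$. A device is specified by an $r\times\nu$ matrix $B$ with orthonormal columns $b_i$. It holds the samples $\pm b_i$ with labels $\pm1$. Put $a=B\mathbf 1/\sqrt\nu$ and $P=BB^\top$.

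Suppose $\Phi^\top\Phi=I+A$ with $A$ small. The least squared norm of a feasible predictor is $\mathbf 1^\top(B^\top(I+A)B)^{-1}\mathbf 1$, because the Lagrange multipliers $(B^\top(I+A)B)^{-1}\mathbf 1$ are positive. Every factorization of $\Phi$ satisfies [12]
$$\sum_l\|W_l\|^2\ge n\operatorname{Tr}(\Phi^\top\Phi)^\alpha . \tag{6}$$
Hence $F\ge\frac{\lambda_u}2\mathcal E(A)$, with $S=I$ and $M_k=rp_ka_ka_k^\top$. Equality holds at $A=0$ for balanced layers and optimal predictors. It suffices to make $0$ a local minimizer of $\mathcal E$.

First let $B$ be uniformly distributed. Then $r\,\mathbb E aa^\top=I$, so $\mathcal E'=0$. We have
$$\mathbb E\|Aa\|^2=\frac{\|A\|^2}r,\qquad \mathbb E(a^\top Aa)^2\ge\frac{2\|A\|^2}{r(r+2)}.$$
Conditioning on $a$ gives
$$r\,\mathbb E\|PAa\|^2=r\Big[\frac{r-\nu}{r-1}\mathbb E(a^\top Aa)^2+\frac{\nu-1}{r-1}\mathbb E\|Aa\|^2\Big]\ge\frac{\nu+1}{r+2}\|A\|^2 .$$
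By (5),
$$\mathcal E''\ge\Big[\frac{2(\nu+1)}{r+2}-(1-\alpha)\Big]\|A\|^2 .$$
This is positive definite when $r<2\Delta-2$. By Carathéodory's theorem, a finite weighted set of devices has the same gradient and Hessian at $0$. ∎

## Appendix D: Proof of Theorem 2

**Step 1: eliminating the devices.** Put $T_{ij}=\sum_k\mu_ka_{k,i}^2a_{k,j}^2$. Lemma 2 gives $\sum_jT_{ij}=s_i$. Thus, for $f\in\mathbb R^r$,
$$f^\top Tf=\sum_is_if_i^2-\sum_{i<j}T_{ij}(f_i-f_j)^2 .$$
Taking $A=e_ie_j^\top+e_je_i^\top$ in (4) gives $2(1+\beta)T_{ij}\ge\kappa_{ij}$ for $i\ne j$. Taking $A=\operatorname{diag}(f)$ gives $(1+\beta)f^\top Tf\ge(1-\alpha)\sum_is_if_i^2$. Together these yield
$$\sum_{i<j}\kappa_{ij}(f_i-f_j)^2\le2(\alpha+\beta)\sum_is_if_i^2 . \tag{7}$$

**Step 2: the two smallest singular values.** Suppose $r\ge2$, and put $\rho=s_r/s_{r-1}$. In (7), choose $f_r=1$, $f_{r-1}=-\rho$, and all other entries zero. This gives
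$$2(\alpha+\beta)\ge\Gamma:=(1+\rho)g_n(\rho)+\sum_{i\le r-2}\frac{g_n(s_r/s_i)+\rho\,g_n(s_{r-1}/s_i)}{1+\rho}.$$

For $n=2$, we have $g_2(\rho)=1/(1+\rho)\ge1/2$, so $\Gamma\ge r/2$. Hence $r\le2+4/m$. If $r\ge3$, equality forces all $s_i$ to be equal.

For $n\ge3$, we have $g_n(\rho)\ge g_3(\rho)\ge1-\rho/3$. Using $s_r/s_i\le\rho$ and $g_n\ge2/3$,
$$\Gamma\ge(1+\rho)\Big(1-\frac\rho3\Big)+(r-2)\frac{1+\rho/3}{1+\rho}=\frac{2r}3+\frac{(1-\rho)(r-3+\rho^2)}{3(1+\rho)} .$$
This has three consequences.

- If $r\ge2$, then $\Gamma>1$, so $\alpha+\beta>1/2$.
- If $r\ge3$, then $\Gamma\ge2$, so $m=1$.
- If $r\ge4$, then $\Gamma\ge8/3$. This forces $(n,m,r)=(3,1,4)$ and equality throughout, so all $s_i$ are equal.

Therefore $r\le r^*(n,m)$ at every stable point, except possibly when
$$(n,m,r)\in\{(2,1,6),\ (2,2,4),\ (2,4,3),\ (3,1,4)\}.$$
In each exception, $r=r^*+1\ge3$, $S=s_1I$, and
$$(1-\alpha)(r+2)=2(1+\beta). \tag{8}$$

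**Step 3: excluding the exceptions at local minimizers.** Choose a symmetric $A$ with $\operatorname{Tr}A=0$ and $\operatorname{Tr}A^3\ne0$. Average $\mathcal E(\epsilon QAQ^\top)/s_1$ over uniformly random orthogonal $Q$. Since $\sum_k\mu_k=rs_1$, the result is
$$n\operatorname{Tr}(I+\epsilon A)^\alpha+mr\,\mathbb E(1+\epsilon a^\top Aa)^{-\beta},$$
where $a$ is uniform on the sphere. At a local minimizer, this function must have a local minimum at $\epsilon=0$.

The first three moments of $a^\top Aa$ are
$$0,\qquad\frac{2\operatorname{Tr}A^2}{r(r+2)},\qquad\frac{8\operatorname{Tr}A^3}{r(r+2)(r+4)} .$$
So the first derivative vanishes, and by (8) the second does too. The third equals
$$(1-\alpha)\Big[2-\alpha-\frac{4(2+\beta)}{r+4}\Big]\operatorname{Tr}A^3=\frac{\alpha(1-\alpha)r}{r+4}\operatorname{Tr}A^3\ne0 .$$
This is a contradiction.

**Step 4: a positive definite Hessian at rank $r=r^*(n,m)$.** Take $s_1\ge\dots\ge s_r>0$ with sum one, set $s_{r+1}=0$, and let $0<\tau\le1/r$.

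For each $j\le r$, spread the weight $\tau j^2(s_j-s_{j+1})$ equally over the vectors $j^{-1/2}(\pm1,\dots,\pm1,0,\dots,0)$ with $j$ nonzero entries. These vectors contribute at most $\tau rs_i\le s_i$ to $\sum_k\mu_ka_{k,i}^2$. Put the remaining weight on $e_i$, and discard vectors of zero weight. Then
$$\sum_k\mu_ka_ka_k^\top=S,\qquad T_{ij}=\tau s_j\quad(i<j).$$
Thus $\mathcal E'=0$. By sign symmetry, (5) becomes
$$\mathcal E''=(\alpha+\beta)\sum_is_iA_{ii}^2-(1+\beta)\tau\sum_{i<j}s_j(A_{ii}-A_{jj})^2+\sum_{i<j}\big[4(1+\beta)\tau s_j-2\kappa_{ij}\big]A_{ij}^2 .$$

For $n=2$, take all $s_i$ equal. Table I gives $r(1-\alpha)<2(\alpha+\beta)$, so we can choose $\tau$ with
$$\frac{1-\alpha}2<(1+\beta)\tau<\frac{\alpha+\beta}r .$$
Then $\tau r<1$ and $\mathcal E''$ is positive definite.

For $n\ge3$, Table I gives $r-1<2(\alpha+\beta)$. Take $\tau=1/(2+2\beta)\le1/r$ and $s_i\propto\eta^i$. The off-diagonal coefficients are positive because $\kappa_{ij}<s_j$. Write $A_{ii}=u_i/\sqrt{s_i}$. As $\eta\to0$, the diagonal part tends to
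$$\sum_j\Big(\alpha+\beta-\frac{j-1}2\Big)u_j^2 .$$
Hence $\mathcal E''$ is positive definite for small $\eta$.

**Step 5: realizing the example.** Give device $k$ the weight $p_k=\mu_k$ and the inputs $\pm S^{-n/2}a_k$, with labels $\pm1$. Use no trunk, the hinge loss, and $\lambda_u=\lambda_v=\lambda<1/m$.

Suppose $\Phi^\top\Phi=X_A$ with $A$ small. Put
$$t=1+a_k^\top Aa_k,\qquad u=\sqrt t\prod_j\|V_{k,j}\|,\qquad c=\frac{\lambda m}2t^{-\beta}\le\frac12 .$$
The two outputs of device $k$ differ by at most $2u$. By the AM–GM inequality, its bracket in (1) is at least $(1-u)_++cu^{2\beta}$. This is at least $c$, since $c(1-u^{2\beta})\le(1-u^2)/2\le1-u$ for $u\le1$.

Together with (6), we obtain $F\ge\frac\lambda2\mathcal E(A)\ge\frac\lambda2\mathcal E(0)$. Equality holds for balanced shared layers with $A=0$, and predictors that compute $a_k^\top z$ through unit-norm layers. Biases keep any ReLUs active. This point is a local minimizer of rank $r^*$. ∎

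## Appendix E: Proof of Theorem 3

An affine classifier with unit normal $w$ has accuracy at most $\frac12+|\langle w,\xi_k\rangle|/\sqrt{2\pi}$ on device $k$.

**Cases 3 and 4.** All normals lie in one subspace of dimension at most five. This follows from Theorem 2 in case 3, and is trivial in case 4. By Cauchy–Schwarz, the mean accuracy differs from $1/2$ by at most
$$\Big(\frac5{2\pi}\Big\|\frac1K\sum_k\xi_k\xi_k^\top\Big\|_{\rm op}\Big)^{1/2}.$$
As $K\to\infty$ this tends to $(5\varrho/2\pi)^{1/2}$, which vanishes as $R\to\infty$.

**Case 1.** Let $\delta_k$ and $\bar x_k$ be half the difference and the midpoint of the two training inputs. Then $\delta_k-\xi_k$ and $\bar x_k$ are independent $\mathcal N(0,I/2)$ vectors. For $n=0$, the optimal normal is parallel to $\delta_k$. Finally,
$$\langle\delta_k,\xi_k\rangle/\|\delta_k\|=O_P(R^{3/4}/R)\to0 .$$

**Case 2.** Put $X=\Phi^\top\Phi$. The optimal predictor of device $k$ has total squared norm $m(\delta_k^\top X\delta_k)^{-\beta}$. It classifies by the sign of $\delta_k^\top X(x-\bar x_k)$. So $X$ minimizes the empirical version of
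$$\mathcal G(X)=\operatorname{Tr}X+m\,\mathbb E(\delta^\top X\delta)^{-\beta},\qquad X\succeq0,\quad\delta\sim\mathcal N(0,\tfrac12I+\varrho\Pi).$$

Let $X_*=a\Pi$ with $a>0$, and let $R>4$. Symmetry and the moments of $\chi_R^2$ give
$$\mathbb E\big[(\delta^\top X_*\delta)^{-\beta-1}\delta\delta^\top\big]=\gamma_1\Pi+\gamma_2(I-\Pi),\qquad\frac{\gamma_1}{\gamma_2}=(1+2\varrho)\frac{R-2\beta-2}R .$$
Choose $a$ so that $\gamma_1=1$. For large $R$, we then have $\gamma_2\le1$. Strict convexity of $t\mapsto t^{-\beta}$ gives, for $X\ne X_*$,
$$\mathcal G(X)>\mathcal G(X_*)+(1-\gamma_2)\operatorname{Tr}[(I-\Pi)X]\ge\mathcal G(X_*).$$

Comparison with $X_*$ shows that the empirical minimizers eventually have bounded trace. The integrand is nonnegative and lower semicontinuous, and $\mathcal G$ has a unique minimizer with finite value. Under these conditions, Wald's consistency theorem [22, Thm. 5.14] shows that the empirical minimizers converge to $X_*$ in probability.

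The accuracy of a device is bounded, and almost surely continuous in $X$ at $X_*$. Apply the law of large numbers to its infimum and supremum over shrinking neighbourhoods of $X_*$. The mean accuracy then converges to the expected accuracy at $X_*$.

At $X_*$ the normal is $w=\Pi\delta_k/\|\Pi\delta_k\|$, and
$$\langle w,\xi_k\rangle=(\sqrt2+o_P(1))R^{1/4}.$$
The projections of $\bar x_k$ and of the test noise on $w$ are $O_P(1)$. Hence the accuracy tends to one. ∎

## Appendix F: Proof of Theorem 4

**(a)** Curves 2 and 3 of Appendix A still apply. In particular, $\mu_k>0$ implies $\zeta_k\ne0$.

Multiply the incoming weights, the bias and the outgoing weights of neuron $j$ by $\sqrt{1+\epsilon}$. The shared penalty is affine in $\epsilon$, and $\zeta_k$ becomes $\zeta_k(\epsilon)=\zeta_k+\epsilon h_{k,j}w_j$. Replace $V_k$ by $V_k\zeta_k\zeta_k(\epsilon)^\top/\|\zeta_k(\epsilon)\|^2$. Adjust the biases and rebalance as in Appendix A.

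The outputs are unchanged, and the personal penalties total
$$\frac{\lambda_um}2\sum_k\mu_k\Big(\frac{\|\zeta_k(\epsilon)\|^2}{\|\zeta_k\|^2}\Big)^{-\beta}.$$
The second derivative at $0$ is
$$\lambda_u\|w_j\|^2\sum_k\omega_k\big[2(1+\beta)\cos^2\angle(w_j,\zeta_k)-1\big].$$
It must be nonnegative, which proves (a).

**(b)** Some $\zeta_k$ is nonzero, so every $W_l$ is nonzero. Let $u_k$ be the difference of the two first-layer pre-activations of device $k$. Since ReLU is 1-Lipschitz,
$$\|\zeta_k\|\le\|u_k\|\prod_{l\ge2}\|W_l\|_{\rm op}.$$

Fix $q\in\{3,4\}$, and let $G$ have $q$ rows of independent $\mathcal N(0,1/q)$ entries. Replace $W_1$ by $GW_1$, and each later $W_l$ by $\|W_l\|I_q/\sqrt q$, padding with zeros. Choose biases that keep these ReLUs active on all training data. The expected shared penalty is unchanged, and the new feature difference is
$$\zeta_k'=Gu_k\prod_{l\ge2}\frac{\|W_l\|}{\sqrt q}.$$

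Replace each nonzero $V_k$ by $V_k'=V_k\zeta_k\zeta_k'^\top/\|\zeta_k'\|^2$, and adjust its bias. All outputs are preserved. Since $\mathbb E[q/\chi_q^2]=q/(q-2)$,
$$\mathbb E\|V_k'\|^2\le\|V_k\|^2\,\frac{q^n}{q-2}\prod_{l\ge2}\frac{\|W_l\|_{\rm op}^2}{\|W_l\|^2}.$$
Global optimality forces the factor multiplying $\|V_k\|^2$ to be at least one. The product of the stable ranks is therefore at most $\min\{3^n,4^n/2\}$. Since $4^n/2\le8^{n-1}$ for $n\ge2$, this proves (b). ∎

## References

[1] Z. Chen, W. Yi, A. Nallanathan, and G. Y. Li, "Efficient wireless federated learning with partial model aggregation," arXiv:2204.09746, 2022.

[2] M. G. Arivazhagan, V. Aggarwal, A. K. Singh, and S. Choudhary, "Federated learning with personalization layers," arXiv:1912.00818, 2019.

[3] L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai, "Exploiting shared representations for personalized federated learning," *ICML*, 2021.

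[4] K. Pillutla *et al.*, "Federated learning with partial model personalization," *ICML*, 2022.

[5] Y. Chen, L. Cao, K. Yuan, and Z. Wen, "Sharper convergence guarantees for federated learning with partial model personalization," arXiv:2309.17409, 2023.

[6] K. Mishchenko, R. Islamov, E. Gorbunov, and S. Horváth, "Partially personalized federated learning: Breaking the curse of data heterogeneity," arXiv:2305.18285, 2023.

[7] A. Argyriou, T. Evgeniou, and M. Pontil, "Convex multi-task feature learning," *Machine Learning*, vol. 73, 2008.

[8] J. Oh, S. Kim, and S.-Y. Yun, "FedBABU: Toward enhanced representation for federated image classification," *ICLR*, 2022.

[9] V. Papyan, X. Y. Han, and D. L. Donoho, "Prevalence of neural collapse during the terminal phase of deep learning training," *PNAS*, vol. 117, 2020.

[10] H. Dang *et al.*, "Neural collapse in deep linear networks: From balanced to imbalanced data," *ICML*, 2023.

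[11] X. Ma, Y. Yang, S. Li, and X. Hui, "How label imbalance shapes geometry: A general spectral analysis of multi-label neural collapse," arXiv:2605.01897, 2026.

[12] Z. Dai, M. Karzand, and N. Srebro, "Representation costs of linear neural networks: Analysis and design," *NeurIPS*, 2021.

[13] Z. Wang and A. Jacot, "Implicit bias of SGD in $L_2$-regularized linear DNNs: One-way jumps from high to low rank," *ICLR*, 2024.

[14] P. Súkeník, C. Lampert, and M. Mondelli, "Neural collapse vs. low-rank bias: Is deep neural collapse really optimal?" *NeurIPS*, 2024.

[15] C. Garrod and J. P. Keating, "The persistence of neural collapse despite low-rank bias," arXiv:2410.23169, 2024.

[16] E. Zangrando *et al.*, "Neural rank collapse: Weight decay and small within-class variability yield low-rank bias," arXiv:2402.03991, 2024.

[17] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

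[18] X. Chen, F. Xu, and Y. Ye, "Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization," *SIAM J. Sci. Comput.*, vol. 32, 2010.

[19] N. Timor, G. Vardi, and O. Shamir, "Implicit regularization towards rank minimization in ReLU networks," *ALT*, 2023.

[20] J. D. Lee *et al.*, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[21] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[22] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.
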